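# THE BEST ALMOST SURE FINITE SAMPLE BREAKDOWN POINT OF AFFINE EQUIVARIANT MULTIVARIATE LOCATION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The breakdown point of an affine equivariant location estimator based on $n$ points in $\mathbb R^d$ is at most $\lfloor (n+1)/2\rfloor/n$. Zuo (2004) reached this value for contamination confined to one cluster. For unrestricted contamination, the best published guarantee known to us is $\lfloor (n-d+2)/2\rfloor/n$. For all $n>d\ge2$ and unrestricted contamination, we determine the highest breakdown point that an affine equivariant estimator can guarantee outside a Lebesgue null set of samples. It equals $m^*/n$, where $m^*$ is given by a finite extremal problem for set systems, and a projection-based estimator attains it. When $d/n$ is bounded away from one, $m^*/n=\beta(d/n)+O(1/n)$ for an explicit piecewise linear function $\beta$, and $\beta(\rho)$ exceeds the earlier limit $(1-\rho)/2$ for every $0<\rho<1$. For $d\ge3$ and $n\ge4d+2$ we obtain $m^*=\min\{\lfloor (n+1)/2\rfloor,\lceil(6n-7d-4)/9\rceil\}$. The estimator requires an exhaustive search over subsamples.

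*Key words and phrases:* Affine equivariance, breakdown point, Hall's theorem, Helly's theorem, Johnson bound, multivariate median, robustness.

## 1. Introduction

One bad observation can carry the mean arbitrarily far, whereas the univariate median stays bounded as long as the good observations form a majority. Donoho and Huber (1983) measured this difference by the *replacement breakdown point*. For an estimator $T$ and a sample $X^n=(X_1,\dots,X_n)$ in $\mathbb R^d$ it is

$$\mathrm{RBP}(T,X^n)=\min\Big\{\frac mn:\ \sup_{Y}\|T(Y)-T(X^n)\|=\infty\Big\},$$

where $Y$ ranges over all samples that differ from $X^n$ in at most $m$ places. The estimator is *affine equivariant* if $T(gX^n)=gT(X^n)$ for every invertible affine map $g$. Translation equivariance alone gives $\mathrm{RBP}\le\lfloor(n+1)/2\rfloor/n$, the value for the median. How closely affine equivariant estimators can approach this bound when $d\ge2$ is a question going back to Donoho (1982) and Lopuhaä and Rousseeuw (1991).

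At samples in general position, S-estimators (Davies (1987)) and modified Stahel-Donoho estimators (Tyler (1994), Gather and Hilker (1997)) reach $\lfloor(n-d+1)/2\rfloor/n$. Zuo (2003) gave the value $\lfloor(n-d+2)/2\rfloor/n$ for a projection median. Theorem 2.1 of Zuo (2004) gives $\lfloor(n+1)/2\rfloor/n$ at samples in "non-special position", under a weaker definition in which the contaminating points share one site or a bounded ball. Rousseeuw (2005) pointed out that this leaves the original question open. He also showed that estimators which keep away from the boundary of the convex hull, in a precise sense, cannot exceed $\lfloor(n-d+1)/2\rfloor/n$. Davies and Gather (2005) noted that the translation bound can be attained at some samples, while at others the maximum is $1/(d+1)$.

Some samples must therefore be excluded, and we allow any null set to be excluded. The *almost sure breakdown point* of $T$ is the largest $b$ such that $\mathrm{RBP}(T,X^n)\ge b$ for Lebesgue almost every $X^n$. This is the guarantee that holds with probability one under every absolutely continuous model. Only the uncontaminated sample is restricted. The contaminating points are arbitrary.

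Our aim is to find the best almost sure breakdown point for every $n>d\ge2$. The answer removes the restriction on the contamination in Zuo (2004), at almost all samples, whenever $n\ge14d/3$. Our main concern is the range of smaller $n$, where we find the optimum also when it falls below the translation bound.

Section 2 defines the estimator and states the results. Section 3 comments on computation. The proofs are in the Appendix.

## 2. An Optimal Projection-based Location Estimator

Throughout, $n>d\ge2$ and $[n]=\{1,\dots,n\}$. For a sample $Y$ and $H\subset[n]$, the subsample indexed by $H$ is $Y_H$.

### 2.1. Outlyingness relative to a subsample

Write $\hat x=(1,x)\in\mathbb R^{d+1}$ for $x\in\mathbb R^d$. Let $Z=(z_i)_{i\in H}$ consist of at least $d+1$ points. For $A\subset H$ let $E_A$ be the linear span of $\{\hat z_i:i\in A\}$, with the norm

$$\|v\|_A=\min\Big\{\sum_{i\in A}|a_i|:\ v=\sum_{i\in A}a_i\hat z_i\Big\}.$$

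Enlarging $A$ cannot increase $\|v\|_A$. We call $Z$ *regular* if the following hold.

**(R1)** $Z$ is in general position, that is, any $d+1$ of its points are affinely independent.

**(R2)** If $A_1,\dots,A_q\subset H$, $q\le d$, and $E_{A_1}\cap\dots\cap E_{A_q}\ne\{0\}$, then this intersection contains a vector of the form $\hat x$.

Condition (R2) says that flats spanned by data points do not meet only at infinity. In the plane it excludes parallel connecting lines. Almost every sample is regular (Lemma A.1), and subsamples with at least $d+1$ points inherit regularity.

For regular $Z$, define the outlyingness of $x$ by

$$O(x,Z)=\sup_f\frac{|f(x)|}{\max_{i\in H}|f(z_i)|}=\|\hat x\|_H. \tag{1}$$

The supremum is over nonzero affine functions, and the second equality is linear programming duality. Let $\mu$ be the midrange and $\sigma$ the largest absolute deviation from it. Since $\max_i|u'z_i-c|=\sigma(u'Z)+|\mu(u'Z)-c|$,

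$$O(x,Z)=\max\Big\{1,\ \sup_{\|u\|=1}\frac{|u'x-\mu(u'Z)|}{\sigma(u'Z)}\Big\}.$$

Thus (1) is a version of the outlyingness of Stahel (1981) and Donoho (1982), with the type of scale used by Zuo (2004).

Let $\kappa(Z)$ be the smallest $\kappa\ge1$ with the following two properties.

**(K1)** $\|v\|_A\le\kappa\|v\|_H$ for all $A\subset H$ and $v\in E_A$.

**(K2)** Every intersection in (R2) contains some $\hat x$ with $\max_l\|\hat x\|_{A_l}\le\kappa$.

For regular $Z$ this number is finite, since only finitely many subspaces are involved. Both $O$ and $\kappa$ are affine invariant.

### 2.2. The estimator and its breakdown point

For sets $H_l$ and numbers $\delta_l$, write $H_J=\bigcap_{l\in J}H_l$ and $\delta(L)=\sum_{l\in L}\delta_l$.

**Definition 2.1.** A *blocking system of size $h$* consists of $h$-element sets $H_0,\dots,H_q\subset[n]$, where $1\le q\le d$, and positive integers $\delta_1,\dots,\delta_q$ with sum $d+1$, such that

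**(B1)** $|H_J|\le d+2-|J|$ for all $J\subset\{0,\dots,q\}$ with $|J|\ge2$;

**(B2)** $|H_0\cap H_L|\le d+1-\delta(L)$ for all nonempty $L\subset\{1,\dots,q\}$.

Let $h^*$ be the largest size of a blocking system, and put $m^*=m^*(n,d)=n-h^*$.

Conditions (B1) and (B2) survive the removal of elements from the sets. Two disjoint sets form a blocking system, and so do the $d$-element subsets of $[d+1]$ with $\delta=(2,1,\dots,1)$. In any blocking system some $\delta_l$ is at least two, so that $2h-n\le|H_0\cap H_l|\le d-1$. Hence

$$\max\{d,\lfloor n/2\rfloor\}\le h^*\le (n+d-1)/2. \tag{2}$$

In particular, $m^*\ge\lfloor(n-d+2)/2\rfloor$.

Put $k=h^*+1$, so that $d+1\le k\le n$. For an arbitrary sample $Y$, let $\mathcal H(Y)$ be the family of $k$-element sets $H$ for which $Y_H$ is regular. If it is empty, let $T^*(Y)$ be the sample mean. Otherwise consider

$$W(x,Y)=\max_{H\in\mathcal H(Y)}\frac{O(x,Y_H)}{\kappa(Y_H)^{d+1}}. \tag{3}$$

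This function is convex in $x$ and tends to infinity with $\|x\|$, so its minimizers form a nonempty compact convex set. Let $T^*(Y)$ be the minimizer nearest to the sample mean in the Mahalanobis distance of $Y$. The estimator $T^*$ is affine equivariant and does not depend on the order of the observations.

**Theorem 2.1.** *Let $n>d\ge2$.*

*(i) At every regular $X^n$, and hence at almost every $X^n$, $\mathrm{RBP}(T^*,X^n)\ge m^*/n$.*

*(ii) No affine equivariant location estimator $T$ satisfies $\mathrm{RBP}(T,X^n)>m^*/n$ at almost every $X^n$.*

*Thus the best almost sure breakdown point is exactly $m^*/n$.*

To see the idea behind (ii), take $d=2$, $n=7$ and the blocking system

$$H_0=\{1,2,3,4\},\quad H_1=\{1,5,6,7\},\quad H_2=\{2,3,5,6\},\quad\delta=(2,1). \tag{4}$$

Draw the line through $X_2$ and $X_3$, and a nearly parallel line through $X_1$. Move points 5 and 6 close to the distant crossing, and point 7 close to the second line. The subsamples $H_1$ and $H_2$ are now flattened affine images of ordinary data. An estimator that resists three replacements must lie near both lines, and hence far from the subsample $H_0$. Rousseeuw (2005) observed that the projection median is attracted to the crossing of two lines in this way.

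The proof of (i) uses Helly's theorem. Chen and Cherapanamjeri (2023) also applied that theorem to convex sets attached to subsamples, to construct an equivariant median for contamination fractions of order $1/d$. Conditions (B1) and (B2) are versions of the zero pattern conditions of coding theory; see Dau, Song and Yuen (2014) and Brakensiek, Gopi and Makam (2022).

### 2.3. The value of the optimum

For $0\le\rho\le1$ and $q\ge1$, let

$$\theta_q(\rho)=\min\left\{\frac{q+(q-1)\rho}{2q},\ \min_{\substack{1\le b\le q-1\\0\le a\le b}}\frac{\binom{b+1}2+\big[\binom q2+(b-a)(q-1)\big]\rho}{bq+\binom{b+1}2-\binom{a+1}2}\right\}. \tag{5}$$

Here $a$ and $b$ are integers, and $\theta_1=1/2$. Put $\theta^*(\rho)=\sup_q\theta_q(\rho)$ and $\beta(\rho)=1-\theta^*(\rho)$.

**Theorem 2.2.** *(i) For all $n>d\ge2$, $m^*\ge n\beta((d+1)/n)$.*

*(ii) Let $0<\varepsilon<1$. On $[0,1-\varepsilon]$, $\theta^*$ is the maximum of finitely many $\theta_q$, so $\beta$ is continuous and piecewise linear there. There is a constant $C_\varepsilon$ such that*

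$$|m^*(n,d)-n\beta(d/n)|\le C_\varepsilon\qquad\text{whenever } 2\le d\le(1-\varepsilon)n.$$

*(iii) For $0<\rho<1$,*

$$(1-\rho)/2<\beta(\rho)<1-\sqrt\rho,$$

*and $\theta=\theta^*(\rho)$ satisfies $(1-\theta)(\theta+\rho)^2\ge4\rho(\theta-\rho)$.*

**Theorem 2.3.** *If $d\ge3$ and $n\ge4d+2$, then*

$$m^*=\min\Big\{\Big\lfloor\frac{n+1}2\Big\rfloor,\ \Big\lceil\frac{6n-7d-4}9\Big\rceil\Big\}.$$

*If $d=2$, then $m^*=\lfloor(n+1)/2\rfloor$, except that $m^*=(n-1)/2$ for $n=3,5,7$.*

**Remark 2.1.** The gain over $\lfloor(n-d+2)/2\rfloor/n$ has a positive limit whenever $n\to\infty$ and $d/n\to\rho\in(0,1)$. Some values, checked in the Appendix, are as follows.

| $\rho$ | $3/14$ | $1/4$ | $3/8$ | $1/2$ |
|---|---|---|---|---|
| earlier limit $(1-\rho)/2$ | $11/28$ | $3/8$ | $5/16$ | $1/4$ |
| optimum $\beta(\rho)$ | $1/2$ | $17/36$ | $3/8$ | between $0.288$ and $0.293$ |

If $n\ge14d/3$, Theorems 2.1 and 2.3 and the translation bound give $\mathrm{RBP}(T^*,X^n)=\lfloor(n+1)/2\rfloor/n$ at every regular sample. This includes the case $n=5d$ discussed by Zuo (2004).

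**Remark 2.2.** Theorem 2.1(ii) concerns guarantees that hold almost everywhere. It does not exclude a higher breakdown point at particular samples. We make no claim about irregular samples, some of which are in general position or in Zuo's non-special position. On the other hand, a normal sample is regular with probability one, while it fails to be in non-special position with positive probability, since its points may all be vertices of their convex hull.

## 3. Computing the Estimator

The estimator can be obtained in finitely many steps.

1. Find $h^*$ from Theorem 2.3 or by a finite search.
2. Test each subsample of size $k$ for regularity and compute $\kappa$. The best constant in (K1) is the largest $\ell_1$-norm of the barycentric coordinates of a point of the subsample in a simplex of the subsample. Each instance of (K2) is a linear program.
3. Minimize (3) by linear programming, and select the nearest minimizer by quadratic programming.

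Any $k$ with $h^*<k\le n$ may be used, with the guarantee $(n-k+1)/n$ at regular samples. For $n>d+1$, the choice $k=\lfloor n\theta^*((d+1)/n)\rfloor+1$ avoids the search in Step 1. By Theorem 2.2 it loses a bounded number of observations when $d/n$ is bounded away from one.

Steps 2 and 3 are feasible only for very small samples, and the bias bound (6) below can be large. The purpose of $T^*$ is to show what affine equivariance permits. We make no claim about its efficiency.

## Appendix. Proofs

### A.1. Proof of Theorem 2.1(i)

**Lemma A.1.** *Almost every sample is regular.*

*Proof.* Condition (R1) holds almost everywhere. The samples satisfying (R2) form a semialgebraic, hence Borel, set. For $c\in\mathbb R^d$ put

$$\pi_c(z)=\frac{z}{1+c'z},\qquad L_c(v_0,v)=(v_0+c'v,\ v).$$

The linear map $L_c$ is invertible, and it carries the spaces $E_A$ of $Z$ to those of $\pi_cZ$ whenever $\pi_cZ$ is defined.

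Fix $Z$ and choose one nonzero vector in each of the finitely many intersections in (R2). For almost every $c$, the sample $\pi_cZ$ is defined and the images of these vectors under $L_c$ have nonzero first coordinate. Then $\pi_cZ$ satisfies (R2). By Fubini's theorem there is a $c$ such that $\pi_cZ$ satisfies (R2) for almost every $Z$. Since $Z\mapsto\pi_cZ$ is a diffeomorphism between open sets with null complements, the lemma follows. ∎

**Lemma A.2.** *Let $h^*<k\le n$, let $Y$ be any sample, and write $\kappa_H=\kappa(Y_H)$. There is an $x\in\mathbb R^d$ such that $\|\hat x\|_H\le(2d\kappa_H)^{d+1}$ for all $H\in\mathcal H(Y)$.*

*Proof.* Each inequality defines a convex subset of $\mathbb R^d$. By Helly's theorem it suffices to prove the following claim.

> If $\mathcal F\subset\mathcal H(Y)$ has $p\le d+1$ members, then some $x$ satisfies $\|\hat x\|_H\le(2d\kappa_H)^p$ for all $H\in\mathcal F$.

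We use induction on $p$. For $p=1$, take a point of the subsample. Let $p\ge2$.

*Case 1: $\mathcal F$ satisfies (B1).* Write $\mathcal F=\{H_0,\dots,H_q\}$, where $H_0$ has the smallest $\kappa$ and $q=p-1\le d$. Put $A_l=H_0\cap H_l$.

Suppose that $\bigcap_{l=1}^qE_{A_l}=\{0\}$. Then the annihilators of the $E_{A_l}$ span the dual of $\mathbb R^{d+1}$. Choose a basis of the dual consisting of $\delta_l\ge0$ elements of the $l$th annihilator, $l=1,\dots,q$. For nonempty $L$, the vectors $\hat Y_i$ with $i\in H_0\cap H_L$ number at most $d$, so they are independent by (R1). They are annihilated by $\delta(L)$ independent functionals, so (B2) holds. Discarding the sets with $\delta_l=0$ leaves a blocking system of size $k>h^*$, which is impossible.

The intersection is therefore nontrivial. By (K2), some $x$ has $\|\hat x\|_{A_l}\le\kappa_{H_0}$ for all $l$. Each $H\in\mathcal F$ contains some $A_l$, so $\|\hat x\|_H\le\kappa_{H_0}\le\kappa_H$.

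*Case 2: $\mathcal F$ violates (B1).* Some subfamily $\mathcal J$ with $j\ge2$ members has an intersection $B$ with $|B|\ge d+3-j$. By (R1), $\dim E_B=\min\{|B|,d+1\}$, so $E_B$ has codimension at most $j-2$.

Let $G$ be a member of $\mathcal J$ with the smallest $\kappa$. For $H\in\mathcal J\setminus\{G\}$, let $x_H$ be the point given by the induction hypothesis for $\mathcal F\setminus\{H\}$. The $j-1$ vectors $\hat x_H$ are dependent modulo $E_B$. Dividing a dependence by a coefficient of largest absolute value gives

$$v=\sum_{H\in\mathcal J\setminus\{G\}}c_H\hat x_H\in E_B,\qquad |c_H|\le1,\qquad c_F=1\ \text{ for some }F\in\mathcal J\setminus\{G\}.$$

Every $x_H$ obeys the inductive bound for $G$. Since $B\subset F\cap G$, property (K1) for $G$ yields

$$\|v\|_F\le\|v\|_B\le\kappa_G\|v\|_G\le(j-1)\kappa_G(2d\kappa_G)^{p-1}.$$

Every $x_H$ with $H\ne F$ obeys the inductive bound for $F$. As $\kappa_G\le\kappa_F$ and $j\le d+1$,

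$$\|\hat x_F\|_F\le\|v\|_F+(j-2)(2d\kappa_F)^{p-1}\le(2j-3)\kappa_F(2d\kappa_F)^{p-1}\le(2d\kappa_F)^p.$$

The point $x_F$ already obeys the bounds for the other members of $\mathcal F$. This completes the induction. ∎

Now let $X^n$ be regular, and let $Y$ differ from it in at most $n-k=m^*-1$ places. Then $Y_H=X^n_H$ for some $H$ with $k$ elements, and $H\in\mathcal H(Y)$. Lemma A.2 gives $W(T^*(Y),Y)\le(2d)^{d+1}$. By (1) and (3),

$$\|T^*(Y)\|\le\{2d\,\kappa(X^n_H)\}^{d+1}\max_i\|X_i\|. \tag{6}$$

There are finitely many sets $H$, so $T^*(Y)$ is bounded. ∎

### A.2. Proof of Theorem 2.1(ii)

The contaminated samples must be built from subsamples that avoid an unknown null set. We use three lemmas for this. The first is standard, and the second is the usual zero pattern argument (compare Dau, Song and Yuen (2014)).

**Lemma A.3.** *Let $\Gamma$ be a real analytic map from a connected open subset of a Euclidean space to a Euclidean space. If its image has an interior point, then preimages of null sets are null.*

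*Proof.* By Sard's theorem the derivative is surjective somewhere. It is then surjective outside the zero set of a nonzero analytic function, which is null. Near each remaining point, $\Gamma$ is a projection in suitable smooth coordinates, and Fubini's theorem applies. ∎

Let $\lambda_1,\dots,\lambda_d$ be the coordinate functions on $\mathbb R^d$, and let $\lambda_{d+1}=1-\lambda_1-\dots-\lambda_d$. Together they form a basis of the affine functions.

**Lemma A.4.** *Let $S_1,\dots,S_{d+1}$ be subsets of a finite set $H$, with $|\bigcap_{j\in R}S_j|\le d+1-|R|$ for all nonempty $R$. There is a $Z\in(\mathbb R^d)^H$ in which any $d+1$ or fewer points are affinely independent and $\lambda_j(z_i)=0$ for $i\in S_j$.*

*Proof.* By enlarging $H$, we may assume that $|H|\ge d+1$. Form the $(d+1)\times|H|$ matrix with zeros at the positions $(j,i)$, $i\in S_j$, and distinct indeterminates elsewhere. Within any $d+1$ columns, a set $R$ of rows has nonzero entries in at least $|R|$ columns. By Hall's marriage theorem, every maximal minor is a nonzero polynomial. Substitute positive numbers that keep all these minors nonzero, and rescale each column to have sum one. The first $d$ entries of column $i$ define $z_i$. ∎

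**Lemma A.5.** *Let $B_1,\dots,B_q\subset H$, $q\le d$, satisfy $|\bigcap_{l\in L}B_l|\le d+1-|L|$ for all nonempty $L$, and put*

$$\Theta=\{Z\in(\mathbb R^d)^H:\ \lambda_l(z_i)=0\text{ for } i\in B_l,\ 1\le l\le q\}.$$

*If $N\subset(\mathbb R^d)^H$ is null and affine invariant, then $N\cap\Theta$ is null in the linear space $\Theta$.*

*Proof.* Put $B_l=\emptyset$ for $l>q$. Take any $Z^0\in\Theta$ in which any $d+1$ or fewer points are affinely independent; Lemma A.4 provides one. For $Z$ in a small open ball $U$ about $Z^0$, let $V_l(Z)$ be the space of affine functions vanishing at $z_i$, $i\in B_l$. Its dimension is constant. Identifying affine functions with their coefficient vectors, we see that the orthogonal projection $\Pi_l(Z)$ onto $V_l(Z)$ is analytic in $Z$.

For a $d$-tuple $\xi$ of affine functions, define the affine map

$$g_{Z,\xi}=\big(\Pi_1(Z)\xi_1,\dots,\Pi_d(Z)\xi_d\big):\mathbb R^d\to\mathbb R^d. \tag{7}$$

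Then $g_{Z,\xi}Z\in\Theta$. For $\xi^0=(\lambda_1,\dots,\lambda_d)$, the map $g_{Z,\xi^0}$ is the identity when $Z\in U\cap\Theta$. It is therefore invertible for all $Z\in U$ if $U$ is small enough.

It follows that the image of the polynomial map $(g,Z)\mapsto gZ$, with $g$ affine and $Z\in\Theta$, contains $U$. By Lemma A.3 the preimage of $N$ is null. It contains all pairs with $g$ invertible and $Z\in N\cap\Theta$, so $N\cap\Theta$ is null in $\Theta$. ∎

Fix a blocking system of size $h^*$. Suppose that $T$ is affine equivariant and $\mathrm{RBP}(T,X^n)>m^*/n$ almost everywhere. For $Z\in(\mathbb R^d)^{H_l}$, let $K_l(Z)$ be the closure of $\{T(Y):Y_{H_l}=Z\}$. Then $K_l(gZ)=gK_l(Z)$ for invertible affine $g$.

Call $Z$ *safe* if $K_l(Z)$ is compact. If $\mathrm{RBP}(T,X^n)>m^*/n$, then $X^n_{H_l}$ is safe. By Fubini's theorem, the unsafe $Z$ form a null set for each $l$, and this set is affine invariant.

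*Step 1.* Let $\mathcal W$ be the linear space of arrays $w=(w_1,\dots,w_n)$, with $w_i=(w_{i0},\dots,w_{id})\in\mathbb R^{d+1}$, such that

$$w_{il}=0\qquad\text{for } i\in H_l,\ 0\le l\le q.$$

Let $Z_l(w)$ consist of the points $w_i$, $i\in H_l$, with coordinate $l$ deleted. The map $Z_l$ is a coordinate projection of $\mathcal W$ onto a space $\Theta_l$ of the type in Lemma A.5, defined by the $q$ sets $H_l\cap H_j$, $j\ne l$. The hypothesis of that lemma follows from (B1). Hence, for almost every $w$, all of $Z_0(w),\dots,Z_q(w)$ are safe.

Fix such a $w$. For $\eta>0$ put

$$G_\eta(u_0,\dots,u_d)=(u_1+\eta u_0,\dots,u_d+\eta u_0),\qquad Y^\eta=(G_\eta w_1,\dots,G_\eta w_n).$$

Since $Y^\eta_{H_0}=Z_0(w)$, the estimate $T(Y^\eta)$ lies in the compact set $K_0(Z_0(w))$.

For $1\le l\le q$, the restriction of $G_\eta$ to the hyperplane $\{u_l=0\}$ is a linear bijection onto $\mathbb R^d$. Identify this hyperplane with $\mathbb R^d$ by deleting coordinate $l$. The bijection then sends $Z_l(w)$ to $Y^\eta_{H_l}$, so $T(Y^\eta)$ lies in its image of the fixed compact set $K_l(Z_l(w))$. On the hyperplane, the $l$th coordinate of $G_\eta u$ is $\eta u_0$. Therefore $\lambda_l(T(Y^\eta))=O(\eta)$.

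Take a limit point of $T(Y^\eta)$ as $\eta\to0$. Fubini's theorem then shows that

$$\text{for almost every } Z\in\Theta_0,\quad K_0(Z)\text{ contains a common zero of }\lambda_1,\dots,\lambda_q. \tag{8}$$

*Step 2.* Put $A_l=H_0\cap H_l$. Form a list $S_1,\dots,S_{d+1}$ with $\delta_l$ copies of each $A_l$, ordered so that $S_l=A_l$ for $l\le q$. By (B2), Lemma A.4 applies and gives a point $Z^0\in\Theta_0$.

Use this $Z^0$, with $B_l=A_l$, in the construction (7). Each $\lambda_j$ belongs to some $V_l(Z^0)$ with $l\le q$. Thus $V_1(Z)+\dots+V_q(Z)$ is the space of all affine functions for $Z=Z^0$. After shrinking $U$, the same is true for all $Z\in U$.

The analytic map $(Z,\xi)\mapsto g_{Z,\xi}Z$ takes values in $\Theta_0$, and its image contains $U\cap\Theta_0$. By Lemma A.3, $g_{Z,\xi}Z$ has the property in (8) for almost every $(Z,\xi)$. Also, $g_{Z,\xi}$ is invertible almost everywhere, because its determinant is analytic and is nonzero at $(Z^0,\xi^0)$.

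By Fubini's theorem we can fix a safe $Z\in U$ for which both statements hold for almost every $\xi$. For these $\xi$, equivariance shows that $K_0(Z)$ contains a common zero of

$$\Pi_1(Z)\xi_1,\dots,\Pi_q(Z)\xi_q.$$

Since $K_0(Z)$ is compact, the set of $\xi$ with this property is closed. It is also dense, so it contains every $\xi$. But we can choose $\xi_l\in V_l(Z)$ with $\xi_1+\dots+\xi_q=1$, and these functions have no common zero. This contradiction proves (ii). ∎

### A.3. Proof of Theorem 2.2

Let $\varphi$ be the piecewise linear function on $[0,\infty)$ that equals $\binom j2$ at each integer $j$. Then

$$\varphi(x)=\max_{j=0,1,\dots}\Big\{jx-\binom{j+1}2\Big\},\qquad x^2-x\le2\varphi(x)\le x^2-x+\tfrac14, \tag{9}$$

and the maximum is attained at $j$ when $j\le x\le j+1$.

*Step 1: counting.* We refine the double count of Johnson (1962). In a blocking system of size $h$, let $\nu_i$ be the number of sets among $H_1,\dots,H_q$ that contain $i$. By (B2) and (B1),

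$$s:=\sum_{i\in H_0}\nu_i\le(q-1)(d+1),\qquad\sum_{i\notin H_0}\nu_i=qh-s,\qquad\sum_i\binom{\nu_i}2\le\binom q2d.$$

Apply (9) with $j=a$ on $H_0$ and $j=b$ elsewhere. For $0\le a\le b$ this gives

$$\Big[bq+\binom{b+1}2-\binom{a+1}2\Big]h\le\binom{b+1}2n+\binom q2d+(b-a)(q-1)(d+1). \tag{10}$$

Moreover $q(2h-n)\le s\le(q-1)(d+1)$. Hence $h/n\le\theta_q((d+1)/n)$, which proves (i).

*Step 2: another form of (5).* For $\sqrt\rho\le\theta<1$ with $\theta>0$, put

$$\alpha=\frac{(q-1)\rho}\theta,\qquad\gamma=\frac{q\theta-(q-1)\rho}{1-\theta}.$$

Then $\theta\alpha+(1-\theta)\gamma=q\theta$, $\alpha\le q-1$ and $\alpha\le q\theta\le\gamma$. We claim that $\theta\le\theta_q(\rho)$ if and only if

$$\gamma\le q\qquad\text{and}\qquad\theta\varphi(\alpha)+(1-\theta)\varphi(\gamma)\le\binom q2\rho. \tag{11}$$

The first inequality corresponds to the first entry of (5). When it holds, the maxima in (9) for $\alpha$ and $\gamma$ are attained at some $a\le b\le q-1$. Substituting the linear functions with indices $a$ and $b$ into the second inequality gives the corresponding entry of (5) if $b\ge1$, and a trivial inequality if $b=0$. This proves the claim.

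*Step 3: only finitely many $q$ matter.* Let $0<\rho<1$ and $\theta=\sqrt\rho$. Then $\alpha=q\theta-\theta$ and $\gamma=q\theta+\theta^2/(1-\theta)$. By (9),

$$2\{\theta\varphi(\alpha)+(1-\theta)\varphi(\gamma)\}\le q(q-1)\rho-q\theta(1-\theta)+\frac{\theta^3}{1-\theta}+\frac14.$$

For large $q$ both inequalities in (11) are strict, so they persist for slightly larger $\theta$. Thus $\theta^*(\rho)>\sqrt\rho$. This also holds at zero, where $\theta^*(0)=1/2$.

Conversely, if $\theta=\theta_q(\rho)\ge\sqrt\rho$, then (9), (11) and convexity give $q\theta(q\theta-1)\le q(q-1)\rho$. So in all cases $\theta_q(\rho)^2\le\rho+1/q$.

The function $\theta^*$ is lower semicontinuous, so $\theta^*(\rho)^2-\rho$ has a positive lower bound on $[0,1-\varepsilon]$. Consequently $\theta^*=\max_{q\le Q}\theta_q$ on this interval, for some integer $Q=Q(\varepsilon)$. In particular, $\theta^*$ is piecewise linear and Lipschitz there.

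*Step 4: construction.* Let $d\le(1-\varepsilon)n$, $\rho=\max\{d-Q,0\}/n$ and $\theta=\theta^*(\rho)=\theta_q(\rho)$ with $q\le Q$. We show that

$$h^*\ge n\theta-2^Q. \tag{12}$$

If $\theta=1/2$, this follows from (2). Otherwise $\rho>0$ and $2\le q\le Q<d$.

Draw a random set $P\subset\{0,\dots,q\}$ as follows. Include $0$ with probability $\theta$. If $0$ is included, draw $\nu\in\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$ with mean $\alpha$. If it is not, do the same with $\gamma$. Then add a uniformly chosen $\nu$-element subset of $\{1,\dots,q\}$.

Each of $0,\dots,q$ lies in $P$ with probability $\theta$. By (11), any two of $1,\dots,q$ lie in $P$ together with probability at most $\rho$. For $\nu\le q-1$ and $1\le\ell\le q$,

$$\binom\nu\ell\Big/\binom q\ell\le\frac\nu q\prod_{i=1}^{\ell-1}\frac{q-1-i}{q-i}=\frac\nu q\cdot\frac{q-\ell}{q-1}.$$

Hence, for nonempty $L\subset\{1,\dots,q\}$,

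$$\Pr(\{0\}\cup L\subset P)\le\rho\,(q-|L|)/q.$$

To each $I\subset\{0,\dots,q\}$ assign a separate block of $\lfloor n\Pr(P=I)\rfloor$ elements of $[n]$. Let $H_l$ be the union of the blocks with $l\in I$. Each $H_l$ has at least $n\theta-2^Q$ elements. Any two of these sets share at most $n\rho=d-Q$ elements, which implies (B1).

Choose integers $\delta_l\ge\lfloor(d+1)/q\rfloor$ with sum $d+1$. Then

$$|H_0\cap H_L|\le(q-|L|)\frac{d-Q}q\le\sum_{l\notin L}\delta_l=d+1-\delta(L),$$

which is (B2). Trimming the sets to the size of the smallest proves (12).

Part (ii) follows from (i), (12) and the Lipschitz property on $[0,1-\varepsilon/2]$. The cases with $n<2/\varepsilon$ are absorbed into $C_\varepsilon$.

*Step 5: part (iii).* Let $0<\rho<1$ and $\theta=\theta^*(\rho)=\theta_q(\rho)$. Step 3 gives $\theta>\sqrt\rho$, and the first entry of (5) gives $\theta<(1+\rho)/2$.

Put $\Delta=\theta^2-\rho$ and $t=\theta-\rho$, so that $\theta(1-\theta)=t-\Delta$. Then

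$$\theta\alpha^2+(1-\theta)\gamma^2=q^2\theta^2+\frac{(q\Delta+\rho)^2}{t-\Delta}.$$

With (9) and (11), this yields

$$q^2\Delta t+\rho^2+2q\Delta\rho\le qt(t-\Delta).$$

Use $q^2\Delta t+\rho^2\ge2q\rho\sqrt{\Delta t}$ and divide by $q(\sqrt t+\sqrt\Delta)$. The result is $2\rho\sqrt\Delta\le t(\sqrt t-\sqrt\Delta)$, that is, $\Delta(\theta+\rho)^2\le t^3$. Substituting $\Delta=t-\theta(1-\theta)$ and $(\theta+\rho)^2-t^2=4\theta\rho$ gives the last assertion. ∎

### A.4. Proof of Theorem 2.3

Let $d\ge3$ and $n\ge4d+2$. We must show that $h^*=\max\{\lfloor n/2\rfloor,\lfloor(3n+7d+4)/9\rfloor\}$.

A blocking system with $q=1$ has $h\le n/2$. For $2\le q\le7$, inequality (10) gives the following.

| $q$ | $(a,b)$ | inequality |
|---|---|---|
| 2 | $(0,1)$ | $3h\le n+2d+1$ |
| 3 | $(0,2)$ | $9h\le3n+7d+4$ |
| 4 | $(1,2)$ | $10h\le3n+9d+3$ |
| 5 | $(2,3)$ | $18h\le6n+14d+4$ |
| 6 | $(2,4)$ | $31h\le10n+25d+10$ |
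| 7 | $(3,4)$ | $32h\le10n+27d+6$ |

For $q\ge8$, count the pairwise intersections of nine of the sets, using $\binom\nu2\ge4\nu-10$. This gives $36h\le10n+36d$. Since $n\ge4d$, each of these seven inequalities implies $9h\le3n+7d+4$.

For the converse, let $h=\lfloor(3n+7d+4)/9\rfloor$. By (2) we may assume that $e=2h-n>0$. Then $h\ge2d+2$ and $9e\le14d+8-3n\le2d+2$.

Split $d+1$ into integers $\delta_1,\delta_2,\delta_3$ as evenly as possible, and put $a_l=d+1-\delta_l$. Then

$$a_1+a_2+a_3=2d+2,\qquad e<2d/3\le a_l\le(2d+4)/3.$$

Take $H_0$ with $h$ elements, and let $M=[n]\setminus H_0$, so that $|M|=h-e$. Choose disjoint sets $A_1,A_2,A_3\subset H_0$ with $|A_l|=a_l$, and disjoint sets $N_1,N_2,N_3\subset M$ with $|N_l|=a_l-e\ge1$. Both choices are possible because $h\ge2d+2$.

The sets $H_l=A_l\cup(M\setminus N_l)$ have $h$ elements, and

$$|H_1\cap H_2|=3h-n-2d-2+a_3\le d+\tfrac23.$$

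The same bound holds for the other two pairs, so each of these intersections has at most $d$ elements. Since $N_3\ne\emptyset$, the set $H_1\cap H_2\cap H_3$ has at most $d-1$ elements. Finally, $|H_0\cap H_l|=d+1-\delta_l$, and $H_0\cap H_l\cap H_j=\emptyset$ for distinct $l,j\ge1$. Thus (B1) and (B2) hold with $q=3\le d$.

Now let $d=2$. By (2), a size $h>n/2$ requires $n$ odd and $h=(n+1)/2$. It also requires $q=2$, and then (10) gives $3h\le n+5$, so $n\le7$. Such systems exist for $n=3$ by (2), and for $n=7$ by (4). For $n=5$, take $\{1,2,3\}$, $\{1,4,5\}$ and $\{2,3,4\}$ with $\delta=(2,1)$. ∎

*The values in Remark 2.1.* The first two follow from Theorems 2.2(ii) and 2.3. For the other two, note that the left side of the last inequality in Theorem 2.2(iii) decreases in $\theta$ for $\theta\ge(2-\rho)/3$, while the right side increases. At $\rho=3/8$ the two sides agree for $\theta=5/8$, and (11) holds there with $q=6$, $\alpha=3$ and $\gamma=5$. At $\rho=1/2$ the inequality fails for $\theta=0.712$, while $\theta^*(1/2)>\sqrt{1/2}>0.707$.

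## References

Brakensiek, J., Gopi, S. and Makam, V. (2022). Generic Reed-Solomon codes achieve list-decoding capacity. arXiv:2206.05256.

Chen, Z. and Cherapanamjeri, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

Dau, S. H., Song, W. and Yuen, C. (2014). On the existence of MDS codes over small fields with constrained generator matrices. *Proc. IEEE Internat. Symp. Inform. Theory*, 1787-1791.

Davies, P. L. (1987). Asymptotic behavior of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* **15**, 1269-1292.

Davies, P. L. and Gather, U. (2005). Breakdown and groups (with discussion and rejoinder). *Ann. Statist.* **33**, 977-1035.

Donoho, D. L. (1982). Breakdown properties of multivariate location estimators. Ph.D. qualifying paper, Dept. Statistics, Harvard University.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157-184. Wadsworth, Belmont, California.

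Gather, U. and Hilker, T. (1997). A note on Tyler's modification of the MAD for the Stahel-Donoho estimator. *Ann. Statist.* **25**, 2024-2026.

Johnson, S. M. (1962). A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory* **8**, 203-207.

Lopuhaä, H. P. and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19**, 229-248.

Rousseeuw, P. J. (2005). Discussion of "Breakdown and groups". *Ann. Statist.* **33**, 1004-1009.

Stahel, W. A. (1981). Breakdown of covariance estimators. Research Report 31, Fachgruppe für Statistik, ETH, Zürich.

Tyler, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Ann. Statist.* **22**, 1024-1044.

Zuo, Y. (2003). Projection-based depth functions and associated medians. *Ann. Statist.* **31**, 1460-1490.

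Zuo, Y. (2004). Projection-based affine equivariant multivariate location estimators with the best possible finite sample breakdown point. *Statist. Sinica* **14**, 1199-1208.
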